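# Two-Parameter Flows Have Zero Mean Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-parameter flows turn a curve of probability densities into trajectories by feeding one noise sample to the flow matching map of every time marginal. The resulting velocity is generally not a gradient, and it has been proposed as a natural model of rotating populations. We ask how far two of its trajectories turn around each other in the plane. For every regular curve of marginals and every time horizon, the mean winding angle is exactly zero. The mean absolute angle is at most a quarter turn, which is sharp, and the angle has universal exponential tails. The first statement says that the velocity is orthogonal to the Biot–Savart field of the density. Up to scale, this is the only conservation law of its kind in any dimension $d\ge2$. In contrast, the minimal-energy gradient field turns forward with every rigidly rotating density that is not circularly symmetric. Rotating the noise restores any prescribed mean winding without retraining the flow matching model.

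## 1. Introduction

### 1.1 Rotation in Population Dynamics

**Motivation: Non-gradient dynamics.** Many velocity fields $u$ solve the continuity equation $\partial_t\rho+\nabla\cdot(\rho u)=0$ for given marginals $(\rho(t))_{t\in[0,T]}$. Most inference methods select the field $u_{\min}$ of least kinetic energy, which is a gradient. Schwerdtner, Blickhan and Peherstorfer (2026) select another one. They transport a noise sample $a$ to each $\rho(t)$ by flow matching and read the endpoints $x_t=\Phi(a,t,1)$ as a trajectory.

The velocity of this *two-parameter flow* (TPF) has curl, which they interpret as the rotation present in the data. They support this view with planar examples, among them the phase-space vortices of the Vlasov–Poisson system. We ask whether the TPF trajectories of a rotating population go around each other.

**Curl versus winding.** Let $J$ be the counterclockwise rotation by $\pi/2$, and write $p\wedge q=Jp\cdot q$. The *winding* of two trajectories is the signed angle swept by the chord between them,
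$$
W=\int_0^T\frac{(x_t-\tilde x_t)\wedge(\dot x_t-\dot{\tilde x}_t)}{|x_t-\tilde x_t|^2}\,dt .
$$
For two independent samples moved by a field $w$, the mean rate of winding is
$$
\Omega[w]=\iint\frac{(x-y)\wedge(w(x)-w(y))}{|x-y|^2}\,\rho(x)\rho(y)\,dx\,dy. \tag{1}
$$
This quantity needs no choice of center. It equals the angular speed for a rigid rotation and vanishes for translations and dilations.

**Example: A rotating Gaussian.** Let a centered Gaussian with principal standard deviations $\sigma_1>\sigma_2$ rotate at unit speed. Three admissible fields compare as follows (Appendix A.2).

| Field | Curl | $\Omega$ |
|---|---|---|
| Rigid rotation $Jx$ | $2$ | $1$ |
| Minimal energy | $0$ | $(\sigma_1-\sigma_2)^2/(\sigma_1^2+\sigma_2^2)$ |
| TPF | $-(\sigma_1-\sigma_2)^2/(\sigma_1\sigma_2)$ | $0$ |

For a thin ellipse, the gradient field recovers almost all of the rotation. The curl of the TPF points backward and cancels that rotation exactly. We show that its zero in the last column persists for all marginals.

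### 1.2 Our Approach: Comparison with Straight Rays

Because $\Phi$ is continuous in both of its time parameters, winding in physics time is the difference of two angles accumulated in sampling time. This already bounds $|W|$ by twice the Lipschitz constant of the sampling-time velocity. That constant depends on the data and can be arbitrarily large.

To remove this dependence, we apply the conditional-expectation structure of flow matching to pairs of samples. After rescaling, the difference of two interpolants moves on a straight ray, whose angle is explicit. This gives the exact mean. Exchanging the two data points gives the sharp absolute moment. A convexity estimate for posterior covariances gives the tail bound.

### 1.3 Related Work

**Two-parameter flows and flow matching maps.** Schwerdtner et al. (2026) prove admissibility and regularity of the TPF velocity. For Gaussians, they show that it is a gradient exactly when the covariance commutes with its derivative. The underlying map (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023) is the heat flow map of Kim and Milman (2012). Chewi, Pooladian and Zhang (2025) and Chewi, Eichinger and Pooladian (2026) bound its dependence on the target in $L^2$. Such estimates do not control winding, and we know of no earlier winding identity or bound for this map. Our use of Jensen's inequality follows Liu, Gong and Liu (2023), who apply it to convex costs of single trajectories.

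**Circulation from snapshots.** Marginals do not identify a time-dependent velocity (Weinreb et al., 2018; Nguyen and Malysheva, 2026). Our question is which rotation one particular selection rule produces. That gradient fields can rotate particles is classical for fluid in a turning elliptic cylinder (Lamb, 1932). It also appears as the holonomy of Gaussian optimal transport (Abdelgalil and Georgiou, 2024). Our proof for general densities adapts the level-set method of Talenti (1976), which Gómez-Serrano et al. (2021) use for rotating Euler flows.

**Average winding.** For area-preserving maps of the disc, mean pairwise winding is the Calabi invariant up to normalization (Fathi, 1980; Gambaudo and Ghys, 1997). Counting braid crossings in a random direction is an idea we take from Gambaudo and Lagrange (2000).

### 1.4 Summary of Contributions

(a) We prove that planar TPF trajectories have zero mean winding, and that this conservation law is unique.

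(b) We bound the winding independently of the data and the horizon, with the optimal first moment and tails of the optimal exponential order.

(c) For rigid rotations, we show that the gradient field turns forward while the TPF circulates backward. We also give a modification of the TPF with any prescribed mean winding.

## 2. Winding of Two-Parameter Flows

The dimension is $d=2$ unless stated otherwise. Proofs are in Appendix B.

### 2.1 Sampling-Time and Physics-Time Velocities

Let $\nu=\mathcal N(0,I)$. Fix smooth functions $\alpha,\beta$ on $[0,1]$ with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. Assume that $\alpha$, $\beta$ and $(\beta/\alpha)'$ are positive on $(0,1)$. For independent $a\sim\nu$ and $x\sim\rho(t)$, set
$$
v(y,t,s)=\mathbb E\big[\alpha'(s)a+\beta'(s)x\;\big|\;\alpha(s)a+\beta(s)x=y\big].
$$
The flow $\Phi$ and the physics-time velocity $u$ are defined by
$$
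\partial_s\Phi=v(\Phi,t,s),\qquad \Phi(a,t,0)=a,\qquad u(\Phi(a,t,1),t)=\partial_t\Phi(a,t,1).
$$

We call the marginals *regular* if they have finite second moments and $v$ is $C^1$ on $\mathbb R^d\times[0,T]\times[0,1]$ with bounded $\nabla v$. The standing assumptions of Schwerdtner et al. imply this, and Appendix A.1 gives examples.

For regular marginals, $\Phi$ is $C^1$, and $\Phi(\cdot,t,s)$ is a bi-Lipschitz diffeomorphism that pushes $\nu$ to the law of $\alpha a+\beta x$. In particular, the densities $\rho(t)$ are uniformly bounded. None of our constants depends on the bound for $\nabla v$.

### 2.2 From Physics Time to Sampling Time

Fix $t$ and take independent $a,\tilde a\sim\nu$. We use $\ell=\beta/\alpha\in[0,\infty)$ as sampling time and set
$$
Y_\ell=\frac{\Phi(a,t,s)}{\alpha(s)},\qquad \tilde Y_\ell=\frac{\Phi(\tilde a,t,s)}{\alpha(s)},\qquad D_\ell=Y_\ell-\tilde Y_\ell .
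$$
Dots on these quantities denote derivatives in $\ell$. The argument $\theta_\ell$ of $D_\ell$ satisfies $\dot\theta=D\wedge\dot D/|D|^2$. Its signed and total changes are
$$
\Theta_t=\int_0^\infty\dot\theta\,d\ell,\qquad L_t=\int_0^\infty|\dot\theta|\,d\ell .
$$
For comparison, draw $x,\tilde x\sim\rho(t)$ independently of each other and of $a,\tilde a$. Define the ray
$$
G_\ell=z+\ell\xi,\qquad z=a-\tilde a,\qquad \xi=x-\tilde x,
$$
and let $\mathcal F_\ell$ be the $\sigma$-algebra generated by $a+\ell x$ and $\tilde a+\ell\tilde x$.

**Proposition 2.1.** *For regular marginals, the trajectories $\Phi(a,\cdot,1)$ and $\Phi(\tilde a,\cdot,1)$ have winding $W=\Theta_T-\Theta_0$. For each $t$ and $\ell>0$,*
$$
(D_\ell,\dot D_\ell)\overset{\mathrm{law}}{=}\big(G_\ell,\mathbb E[\xi\mid\mathcal F_\ell]\big). \tag{2}
$$
*Hence every Borel function $F(p,q)\ge0$ that is convex in $q$ satisfies*
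$$
\mathbb E\int_0^\infty F(D_\ell,\dot D_\ell)\,d\ell\le\mathbb E\int_0^\infty F(G_\ell,\xi)\,d\ell. \tag{3}
$$

### 2.3 Universal Bounds on Winding

Our main result is the following.

**Theorem 2.2.** *For all regular marginals in the plane and every horizon $T$, the winding of two independent TPF trajectories satisfies*

1. $\mathbb E\,W=0$;
2. $\mathbb E\,|W|\le\pi/2$;
3. $\mathbb P(|W|>\lambda)\le7e^{-\lambda/80}$ *for all $\lambda>0$.*

*The constant $\pi/2$ is optimal. Moreover, there are $c,C>0$ such that, for every $\lambda>0$, some regular marginals have $\mathbb P(|W|>\lambda)\ge ce^{-C\lambda}$.*

Thus the data may complete any number of revolutions while two generated samples turn by at most a quarter revolution on average. The last statement shows that no universal deterministic bound exists.

The first-moment bound extends to many trajectories. Ordering $N$ trajectories by their projections on a fixed direction, at times $0$ and $T$, turns them into an element of the braid group. Its *length* is the least number of crossings needed to draw it.

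**Proposition 2.3.** *For regular marginals and an independent uniformly random direction, the braid of $N$ independent TPF trajectories has expected length at most $N(N-1)/4$. This bound is optimal.*

### 2.4 A Conservation Law for the Physics-Time Velocity

Write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2(\rho)$. Exchanging $x$ and $y$ in (1) gives
$$
\Omega[w]=4\pi\langle w,b_\rho\rangle_\rho,\qquad b_\rho(x)=\frac1{2\pi}\int\frac{J(x-y)}{|x-y|^2}\rho(y)\,dy. \tag{4}
$$
Here $b_\rho$ is the Biot–Savart field, that is, the velocity of an incompressible fluid with vorticity $\rho$.

Suppose that $u$ has finite kinetic energy. Since $\int|x-y|^{-1}\rho(y,t)\,dy$ is uniformly bounded, Fubini's theorem gives $\mathbb EW=\int_0^T\Omega[u]\,dt$. Applying Theorem 2.2 on every subinterval yields
$$
\langle u(\cdot,t),b_{\rho(t)}\rangle_{\rho(t)}=0\qquad\text{for almost every }t. \tag{5}
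$$
No other translation-invariant pair statistic that is linear in $u$ obeys such a law.

**Proposition 2.4.** *Let $d\ge2$. Let $k:\mathbb R^d\setminus\{0\}\to\mathbb R^d$ be continuous and odd, with $|x||k(x)|$ bounded by a polynomial. Suppose that*
$$
\iint k(x-y)\cdot\big(u(x,t)-u(y,t)\big)\rho(x,t)\rho(y,t)\,dx\,dy=0
$$
*for the TPF of every smooth curve of centered nondegenerate Gaussians. If $d=2$, then $k$ is a multiple of $Jx/|x|^2$. If $d\ge3$, then $k=0$.*

Oddness is no restriction, because the even part of $k$ does not contribute to the integral.

### 2.5 Relation to Minimal Energy

The field $u_{\min}$ is the orthogonal projection in $L^2(\rho)$ of any square-integrable admissible field onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ (Ambrosio et al., 2005, Section 8.4). Its forward rotation in the Gaussian example is a general fact.

**Theorem 2.5.** *Let $\rho$ be a smooth, positive, bounded density on $\mathbb R^2$ with finite second moment, and let $\rho(t)=(e^{tJ})_\sharp\rho$. Then $\Omega[u_{\min}]$ is constant in time and nonnegative. It vanishes if and only if $\rho$ is circularly symmetric about some point.*

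The backward curl of the TPF is also general, and it occurs in every dimension.

**Proposition 2.6.** *Let $d\ge2$, and let $A$ generate the unit-speed rotation in one two-dimensional subspace. Suppose that $\rho(t)=(e^{tA})_\sharp\rho$ is regular. Then, for all $a$ and $t$, the loop $\Gamma(\vartheta)=\Phi(e^{\vartheta A}a,t,1)$, $0\le\vartheta\le2\pi$, satisfies*
$$
\oint_\Gamma u\cdot dx\le0 .
$$

In the plane, these loops are nested, run counterclockwise and cover all points but one. The circulation of the rigid rotation around each of them is twice the enclosed area, and so is positive.

## 3. Restoring Rotation in Training

In Schwerdtner et al., $u$ is regressed on synthetic trajectories that share a noise sample. The constraint (5) can be lifted at this step. Choose a $C^1$ function $\vartheta(t)$ and generate the trajectories
$$
x_t=\Phi(e^{\vartheta(t)J}a,t,1). \tag{6}
$$
They have the correct marginals because $\nu$ is rotation invariant, and they use the same flow matching model.

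**Proposition 3.1.** *For regular marginals, two independent trajectories (6) satisfy $\mathbb EW=\vartheta(T)-\vartheta(0)$. Parts 2 and 3 of Theorem 2.2 hold for $W-\mathbb EW$. If $\rho(t)=(e^{tJ})_\sharp\rho$ and $\vartheta(t)=t$, then $x_t=e^{tJ}x_0$.*

The rate $\vartheta'$ has to come from additional information, such as tracked pairs of particles or a physical model.

## 4. Examples

**Planar Euler flow.** Suppose that the regular marginals are a vorticity evolving under the Euler equation, so that the true velocity is $b=b_\rho$. Suppose also that $u$ has finite energy. Appendix A.1 provides such solutions. By (5) and the projection property of $u_{\min}$, for almost every $t$,
$$
\|u-b\|_\rho^2=\|b\|_\rho^2+\|u\|_\rho^2,\qquad \|u_{\min}-b\|_\rho^2=\|b\|_\rho^2-\|u_{\min}\|_\rho^2 .
$$
Whenever the density is changing, the TPF velocity is therefore farther from the true velocity than the zero field is, while the gradient field is closer. The non-gradient part of the TPF opposes the true motion:
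$$
\langle u-u_{\min},b\rangle_\rho=-\|u_{\min}\|_\rho^2 .
$$
The choice $\vartheta'=4\pi\|b\|_\rho^2$ in (6) recovers the true mean winding.

**Orbiting clusters.** Consider two disjoint moving discs whose centers wind around each other by an angle $\chi>\pi$. Let $p_i$ be the probability that a TPF trajectory stays in disc $i$ for the whole time.

A chord joining the discs makes an angle below $\pi/2$ with the line of centers. Two trajectories that stay in different discs thus have $|W|>\chi-\pi$, and Theorem 2.2 gives
$$
2p_1p_2\le\min\Big\{\frac{\pi}{2(\chi-\pi)},\;7e^{-(\chi-\pi)/80}\Big\}.
$$
If each disc carries a fixed share of the mass and $\chi$ is large, almost all samples of one cluster must leave it at some time. This holds however well the clusters are separated.

## 5. Conclusions and Limitations

*Conclusions.* In the plane, the two-parameter flow obeys an exact conservation law that sets its mean rotation to zero, and its winding obeys universal bounds. Its curl therefore should not be read as the rotation of the population. This does not affect its ability to reproduce the marginals, nor the accuracy that Schwerdtner et al. report for that task.

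*Limitations.* The results concern the exact flow matching velocity, and we do not quantify training error. The bounds apply to each fixed time interval and do not control the supremum over intervals. The constants $7$ and $80$ are not optimized. Theorem 2.2 is planar: in three dimensions, projected trajectories can wind linearly in time (Appendix A.3).

## A. Details About Examples

### A.1 Regular marginals

In each class below, $\partial_tv$ grows at most linearly in space, so $u$ also has finite energy.

*Gaussians.* For $\rho(t)=\mathcal N(0,\Sigma(t))$, the flow is $\Phi=(\alpha^2I+\beta^2\Sigma(t))^{1/2}a$ (Schwerdtner et al., 2026, proof of Proposition 2.5). Thus $x_t=S(t)a$ with $S=\Sigma^{1/2}$.

*Mixtures.* Let $\rho(t)$ be the law of $g_t+\sigma\zeta$. Here $\sigma>0$, the random $C^1$ path $g_t$ and its derivative are uniformly bounded, and $\zeta\sim\nu$ is independent of it. With $c^2=\alpha^2+\sigma^2\beta^2$ and $\bar g=\mathbb E[g_t\mid y]$, we have
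$$
v=\beta'\bar g+\frac{c'}{c}(y-\beta\bar g),\qquad \nabla\bar g=\frac{\beta}{c^2}\operatorname{Cov}(g_t\mid y).
$$
These marginals are therefore regular.

*Perturbations of $\nu$.* Let $\rho(t)=e^{f(\cdot,t)}\nu$, where $f$, $\partial_tf$ and all their spatial derivatives are continuous and bounded. Put $c^2=\alpha^2+\beta^2$. Given $y$, we have $x=\beta y/c^2+\alpha\zeta/c$, where $\zeta$ has density proportional to $e^{f(x,t)}\nu(\zeta)$. Then
$$
v=\frac{c'}{c}y+\frac{\alpha\beta'-\alpha'\beta}{c}\,\mathbb E[\zeta\mid y],
$$
and these marginals are regular too.

The Euler equation preserves the last class. For Schwartz initial vorticity, $b_\rho$ and its spatial derivatives are bounded on finite time intervals (Majda and Bertozzi, 2002), so $\rho$ remains Schwartz. The function $f$ solves
$$
\partial_tf+b_\rho\cdot\nabla f=x\cdot b_\rho=\frac1{2\pi}\int\frac{J(x-y)\cdot y}{|x-y|^2}\rho(y)\,dy ,
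$$
and the right side is bounded together with all its spatial derivatives.

### A.2 Rotating Gaussian

By symmetry it suffices to take $t=0$, where $S=\operatorname{diag}(\sigma_1,\sigma_2)$. The TPF velocity is
$$
u(x)=(J-SJS^{-1})x=(\sigma_1-\sigma_2)\Big(\frac{x_2}{\sigma_2},\frac{x_1}{\sigma_1}\Big).
$$
Solving $U\Sigma+\Sigma U=J\Sigma-\Sigma J$ for symmetric $U$ gives
$$
u_{\min}(x)=\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2}(x_2,x_1).
$$
The table follows from the elementary integral $\mathbb E[(Sz)_i^2/|Sz|^2]=\sigma_i/(\sigma_1+\sigma_2)$.

### A.3 Three dimensions

Let $S(t)=I+n_tn_t^\top$ with $n_t=(\cos t,\sin t,1)$. The chord for $z=(0,0,1)$ is $S(t)z=(\cos t,\sin t,2)$. Its horizontal projection winds once per period, and the same holds for an open set of $z$.

## B. Proofs

### B.1 Proof of Proposition 2.1

The chord $\Phi(a,t,s)-\Phi(\tilde a,t,s)$ is continuous and nonzero on $[0,T]\times[0,1]$, so it has a continuous argument there. That argument is constant on the edge $s=0$. Following the other three edges gives $W=\Theta_T-\Theta_0$.

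Differentiating $\Phi/\alpha$ and inserting the definition of $v$ gives
$$
\dot Y_\ell=m(Y_\ell,\ell),\qquad Y_0=a,\qquad m(y,\ell)=\mathbb E[x\mid a+\ell x=y]. \tag{7}
$$
The pair $(Y_\ell,\tilde Y_\ell)$ has the law of $(a+\ell x,\tilde a+\ell\tilde x)$. By independence,
$$
\mathbb E[\xi\mid\mathcal F_\ell]=m(a+\ell x,\ell)-m(\tilde a+\ell\tilde x,\ell).
$$
This proves (2). Since $G_\ell$ is $\mathcal F_\ell$-measurable, conditional Jensen gives (3). ∎

### B.2 Proof of Theorem 2.2, parts 1 and 2

Fix $t$. The direction of $z\sim\mathcal N(0,2I)$ is uniform and independent of $\xi$, and $\xi\neq0$ almost surely. Let $\phi_\ell\in(0,\pi)$ be the angle between $G_\ell$ and $\xi$. It decreases from a uniformly distributed value $\phi_0$ to $0$, at the rate $|G\wedge\xi|/|G|^2$. The total angle swept by the ray is thus at most $\pi$. Together with (3), this justifies each use of Fubini's theorem below.

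*Zero mean.* By (2),
$$
\mathbb E\Theta_t=\mathbb E\int_0^\infty\frac{G_\ell\wedge\xi}{|G_\ell|^2}\,d\ell .
$$
The integral is the signed angle from $z$ to $\xi$, which is uniform on $(-\pi,\pi)$. Hence $\mathbb E\Theta_t=0$ for all $t$, and $\mathbb EW=0$.

*First moment.* Let $\mathcal H_\ell$ be generated by $\mathcal F_\ell$ and the unordered pair $\{x,\tilde x\}$. Given $\mathcal H_\ell$, the vector $\xi$ takes two values $\pm\xi_0$, labeled so that $G_\ell\cdot\xi_0\ge0$. The Gaussian likelihoods of the two assignments have ratio $e^{\ell G_\ell\cdot\xi_0}$. Therefore
$$
\big|\mathbb E[G\wedge\xi\mid\mathcal H_\ell]\big|=|G\wedge\xi_0|\tanh\frac{\ell\,G\cdot\xi_0}{2}=\mathbb E\big[|G\wedge\xi|\operatorname{sgn}(G\cdot\xi)\mid\mathcal H_\ell\big].
$$
By (2), Jensen's inequality and $\mathcal F_\ell\subset\mathcal H_\ell$,
$$
\mathbb EL_t\le\mathbb E\int_0^\infty\frac{|G\wedge\xi|}{|G|^2}\operatorname{sgn}(G\cdot\xi)\,d\ell=\mathbb E\int_0^{\phi_0}\operatorname{sgn}(\cos\phi)\,d\phi=\mathbb E\min(\phi_0,\pi-\phi_0)=\frac\pi4. \tag{8}
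$$
Since $|W|\le L_0+L_T$, part 2 follows.

*Optimality.* Take the rotating Gaussian with $T=\pi/2$. Its flow matrices are positive definite, so $\Theta_t$ is the angle in $(-\pi/2,\pi/2)$ from $z$ to $S(t)z$. As $\sigma_2/\sigma_1\to0$, the direction of $S(0)z$ tends to the horizontal half-axis nearest to $z$. The direction of $S(T)z$ tends to the nearest vertical half-axis. So $|W|\to\pi/2$ almost surely, and $\mathbb E|W|\to\pi/2$ by bounded convergence. ∎

### B.3 Proof of Theorem 2.2, part 3

Fix $t$ and $R>0$, and put $r=|D|$. We bound the angle separately while $r<R$ and while $r\ge R$.

*Step 1: Basic identities.* The density of $Y_\ell$ is $e^{-H}/(2\pi)$, where
$$
H(y,\ell)=-\log\mathbb E\,e^{-|y-\ell x|^2/2}>0 .
$$
Differentiation gives
$$
\nabla H=y-\ell m,\qquad \nabla m=\ell\operatorname{Cov}(x\mid y)\succeq0 .
$$
In particular, $r$ is nondecreasing in $\ell$.

Since $\mathbb E[e^{|y-\ell x|^2/2}\mid y]=e^H$, Jensen's inequality gives $|\nabla H|^2\le2H$. Thus $\sqrt{2H}$ is $1$-Lipschitz in $y$. Set $h=H(Y_\ell,\ell)$ and $\tilde h=H(\tilde Y_\ell,\ell)$. The continuity equation for (7) gives $\dot h=(\nabla\cdot m)(Y_\ell,\ell)\ge0$, and likewise for $\tilde h$.

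*Step 2: A pointwise bound.* We claim that
$$
|\dot\theta|\le\frac e4\big(\dot h+\dot{\tilde h}\big)+\frac12\Big(\sqrt{2h}+\sqrt{2\tilde h}\Big)\dot r. \tag{9}
$$
Let $\kappa=\ell r\dot r$, and suppose first that $\kappa\ge2$. The identity $\ell\dot D=D-\nabla H(Y)+\nabla H(\tilde Y)$ gives
$$
|\dot\theta|\le\frac{\sqrt{2h}+\sqrt{2\tilde h}}{\ell r}.
$$
Since $1/(\ell r)\le\dot r/2$, this proves (9).

Now suppose that $\kappa\le2$. Put $y_\eta=\tilde Y+\eta D$ for $\eta\in[0,1]$. The function $\Lambda=|y|^2/2-H$ has gradient $\ell m$, so it is convex and $(\nabla\Lambda(y_1)-\nabla\Lambda(y_0))\cdot D=\kappa$. Its tangent lines at the two endpoints give
$$
(1-\eta)\Lambda(y_0)+\eta\Lambda(y_1)-\Lambda(y_\eta)\le\eta(1-\eta)\kappa\le\tfrac12 .
$$
By Hölder's inequality, the function
$$
e^{2\Lambda}\,\nabla\cdot m=\frac\ell2\,\mathbb E\Big[|x-\tilde x|^2e^{\ell y\cdot(x+\tilde x)-\ell^2(|x|^2+|\tilde x|^2)/2}\Big]
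$$
is log-convex in $y$. These two facts imply
$$
(\nabla\cdot m)(y_\eta)\le e\,\dot{\tilde h}^{\,1-\eta}\,\dot h^{\,\eta}\le e\big((1-\eta)\dot{\tilde h}+\eta\dot h\big).
$$
Finally, $\dot D=MD$ with $M=\int_0^1\nabla m(y_\eta)\,d\eta\succeq0$. Hence $|\dot\theta|\le\frac12\operatorname{tr}M\le\frac e4(\dot h+\dot{\tilde h})$, which proves (9).

*Step 3: Short chords.* Let $\ell_*=\inf\{\ell:h_\ell\ge2R^2\}$, and let $B$ be the event that $\ell_*<\infty$ and $r_{\ell_*}<R$. The time $\ell_*$ depends only on $a$. Given $a$, the point $\tilde Y_{\ell_*}$ therefore has density $e^{-H(\cdot,\ell_*)}/(2\pi)$. At distance $q<R$ from $Y_{\ell_*}$, Step 1 gives $\sqrt{2H}\ge2R-q$. Using $q\le2R-q$, we obtain
$$
\mathbb P(B)\le\int_0^Re^{-(2R-q)^2/2}\,q\,dq\le e^{-R^2/2}.
$$
Define $\tilde B$ in the same way from $\tilde h$. Outside $B\cup\tilde B$, monotonicity of $r$ implies $h,\tilde h<2R^2$ as long as $r<R$. Integrating (9) then gives
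$$
\int_{\{r<R\}}|\dot\theta|\,d\ell\le(e+2)R^2\le5R^2 .
$$

*Step 4: Long chords.* Consider the function
$$
F(p,q)=\mathbf 1_{\{|p|\ge R\}}\Big(\frac{|p\wedge q|}{|p|^2}-R\,\frac{p\cdot q}{|p|^3}\Big)_+ ,
$$
which is convex in $q$. Because $r$ is nondecreasing,
$$
\int_{\{r\ge R\}}|\dot\theta|\,d\ell\le\int F(D,\dot D)\,d\ell+\int_{\{r\ge R\}}\frac{R\dot r}{r^2}\,d\ell\le\int F(D,\dot D)\,d\ell+1 .
$$
Along the ray we have $\int F(G,\xi)\,d\ell\le\pi+1$. Indeed, the angular term contributes at most $\pi$, and the single inward part of the ray contributes at most $1$.

This integral vanishes if $|z|\le R/\sqrt2$. To see this, note that $|G\wedge\xi|=|z\wedge\xi|\le R|\xi|/\sqrt2$. Wherever $|G|\ge R>|z|$, convexity of $|G_\ell|^2$ gives $G\cdot\xi\ge0$. Hence
$$
G\cdot\xi=\big(|G|^2|\xi|^2-|G\wedge\xi|^2\big)^{1/2}\ge\frac{|G||\xi|}{\sqrt2},
$$
and $F(G,\xi)=0$.

Since $\mathbb P(|z|>R/\sqrt2)=e^{-R^2/8}$, inequality (3) and Markov's inequality give
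$$
\mathbb P\Big(\int F(D,\dot D)\,d\ell>\pi+1\Big)\le e^{-R^2/8}.
$$

*Step 5: Conclusion.* Steps 3 and 4 show that $\mathbb P(L_t>5R^2+\pi+2)\le3e^{-R^2/8}$. For $\lambda>2\pi+4$, choose $R$ with $5R^2+\pi+2=\lambda/2$. Then
$$
\mathbb P(|W|>\lambda)\le6e^{(\pi+2)/40}e^{-\lambda/80}\le7e^{-\lambda/80}.
$$
For smaller $\lambda$, the right side exceeds one. ∎

### B.4 Proof of Theorem 2.2, lower bound on the tail

Identify $\mathbb R^2$ with $\mathbb C$. Let $x=q|q|^{i\omega}$ with $q$ uniform on $[-1,1]$, so that $x$ lies on a symmetric logarithmic spiral. We first study (7) for this law. Here $m(0,\ell)=0$ and $\|\nabla m\|\le\ell$.

*Step 1: The posterior near the origin.* Rotate coordinates by $\ell^{i\omega}$, and write $\hat y=\ell^{i\omega}y$. In this frame, $\ell\nabla m$ is the covariance of $w|w|^{i\omega}$, where $w=\ell q$ has density proportional to
$$
\mathbf 1_{\{|w|\le\ell\}}\exp\big(-w^2/2+\hat y\cdot w|w|^{i\omega}\big).
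$$
By dominated convergence, this covariance tends to $\operatorname{diag}(1,0)$ as $(\omega,|y|,1/\ell)\to0$. Fix $\omega=\varepsilon\in(0,1/8]$ so that the error is at most $1/4$ in operator norm whenever $|y|\le\varepsilon$ and $\ell\ge1/\varepsilon$.

*Step 2: The chord follows the spiral.* For $N\ge1$, let $\ell_N=e^N/\varepsilon$. Assume that
$$
|a|,|\tilde a|\le\varepsilon e^{-1/(2\varepsilon^2)-2N}.
$$
This event has probability at least $c_\varepsilon e^{-8N}$.

Up to $\ell=1/\varepsilon$, the norms of $Y$ and $\tilde Y$ grow by a factor of at most $e^{1/(2\varepsilon^2)}$, and $\theta$ changes by at most $1/(2\varepsilon^2)$. After that, $d\log|Y|/d\log\ell\le5/4$ while $|Y|\le\varepsilon$. So both points, and the segment between them, stay in this disc until $\ell_N$.

On $[1/\varepsilon,\ell_N]$, the angle $\phi=\theta+\varepsilon\log\ell$ thus satisfies
$$
\frac{d\phi}{d\log\ell}\le\varepsilon-\sin\phi\cos\phi+\frac14 .
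$$
The right side is negative at $\phi\in\pi/4+\pi\mathbb Z$, so $\phi$ increases by at most $\pi$. Consequently,
$$
\theta_{\ell_N}-\theta_0\le\pi+\frac1{2\varepsilon^2}-\varepsilon N .
$$

*Step 3: Regular marginals.* Let $\sigma=1/\ell_N$. For $t\in[0,1]$, let $\rho(t)$ be the law of $tx+\sigma\zeta$ with $\zeta\sim\nu$ independent. These marginals are regular by Appendix A.1, and $\Theta_0=0$.

Put $c_\ell=(1+\sigma^2\ell^2)^{1/2}$. The posterior mean for $\rho(1)$ is $c_\ell^{-2}\big(m(y/c_\ell,\ell/c_\ell)+\sigma^2\ell y\big)$. Substitution shows that its flow (7) is $c_\ell Y_{\ell/c_\ell}$. Since $\ell/c_\ell\to\ell_N$ as $\ell\to\infty$, we obtain $W=\theta_{\ell_N}-\theta_0$. Taking $N=1+(\lambda+\pi+1/(2\varepsilon^2))/\varepsilon$ proves the claim. ∎

### B.5 Proof of Proposition 2.3

The map $(t,s)\mapsto(\Phi(a_i,t,s))_{i\le N}$ takes values in configurations of distinct points. It is a homotopy between the physics-time braid and the inverse sampling-time braid at $t=0$ followed by the sampling-time braid at $t=T$.

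For one pair and one sampling-time braid, count the times at which the two projections agree. By the area formula for $\theta$, the mean of this count over directions is $L_t/\pi$. In particular, it is almost surely finite.

The length of the braid is at most the sum of these counts. This remains true when several projections agree at once. The strands concerned then have distinct depths, so they can be straightened locally with at most one crossing per pair. By (8), the expected length is at most $2\binom N2/4=N(N-1)/4$.

In the Gaussian limit of Appendix B.2, each pair reverses its order with probability tending to $1/2$. Every reversed pair needs a crossing, so the bound is optimal. ∎

### B.6 Proof of Proposition 2.4

By Appendix A.1, the hypothesis says that $\mathbb E[k(Sz)\cdot S'z]=0$ for all positive definite $S$ and all symmetric $S'$. Take $S^{-1}=2\operatorname{diag}(\sqrt{q_1},\dots,\sqrt{q_d})$. In every orthonormal frame, for all $i,j$ and all positive $q_l$, we obtain
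$$
\int\big(\sqrt{q_j}\,k_ix_j+\sqrt{q_i}\,k_jx_i\big)e^{-\sum_lq_lx_l^2}\,dx=0. \tag{10}
$$
We use uniqueness of the Laplace transform in the following form. If a function of polynomial growth integrates to zero against all these Gaussian weights, then its average over coordinate sign changes vanishes.

*Dimension two.* The case $i=j=1$ and oddness give $k_1(x_1,-x_2)=-k_1(x_1,x_2)$ in every frame. Setting $x_2=0$ shows that $k(x)\cdot x=0$, so $k=f(x)Jx$. The same identity shows that $f$ is invariant under every reflection, and hence radial.

The case $(i,j)=(1,2)$ now reads
$$
\int f\,\big(\sqrt{q_1}\,x_1^2-\sqrt{q_2}\,x_2^2\big)e^{-q_1x_1^2-q_2x_2^2}\,dx=0 .
$$
Differentiate in $q_1$ at $q_1=q_2=q$ and average over angles. This gives $\int f\,(|x|^2-q|x|^4)e^{-q|x|^2}dx=0$. So $q\int f|x|^2e^{-q|x|^2}dx$ does not depend on $q$, and Laplace uniqueness shows that $f|x|^2$ is constant.

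*Higher dimensions.* Write $x=(x',y)\in\mathbb R^2\times\mathbb R^{d-2}$. Let $\bar k(x',y)$ be the average of $(k_1,k_2)$ over sign changes of the coordinates of $y$. This function is odd in $x'$.

By Laplace uniqueness in $y$, each $\bar k(\cdot,y)$ satisfies the planar identities (10) in every frame of the plane. Hence $\bar k=c(y)Jx'/|x'|^2$. For $y\ne0$, continuity at $x'=0$ forces $c(y)=0$. Letting $y\to0$ gives $k_1(x',0)=k_2(x',0)=0$. The plane was arbitrary, so $k=0$. ∎

### B.7 Proof of Theorem 2.5

By rotational symmetry it suffices to consider $t=0$. Set $w=Jx-u_{\min}$, so that $\Omega[u_{\min}]=1-\Omega[w]$. We have $\nabla\cdot(\rho w)=0$ and $\operatorname{curl}w=2$. The field $w$ is smooth by elliptic regularity.

*Step 1: The stream function.* Write $\rho w=-J\nabla\psi$. By Cauchy–Schwarz, $(1+|x|)|\nabla\psi|$ is integrable. The Sobolev inequality lets us choose the additive constant so that $\psi\in L^2$. Then $\psi$ tends to zero along almost every ray. Integration along rays gives $\int|\psi|\le\frac12\int|x||\nabla\psi|<\infty$.

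Since $b_\rho$ is bounded and has curl $\rho$, we may integrate by parts in (4) to get
$$
\Omega[w]=4\pi\int\psi\rho\,dx .
$$

*Step 2: Level sets.* For $c>0$, let $\mathcal A(c)$ be the area of $\{\psi>c\}$, and let $\Gamma_c=\{\psi=c\}$. For $0<c<c'$, put $g=\min(\psi,c')-\min(\psi,c)$. The field
$$
-J\nabla g/\rho=w\,\mathbf 1_{\{c<\psi<c'\}}
$$
is orthogonal in $L^2(\rho)$ to all gradients of test functions, and hence to $u_{\min}$. Therefore
$$
\int_{\{c<\psi<c'\}}\rho|w|^2=-\int x\cdot\nabla g=2\int g=2\int_c^{c'}\mathcal A .
$$
Since $|\nabla\psi|=\rho|w|$, the coarea formula gives $\int_{\Gamma_c}|w|=2\mathcal A(c)$ for almost every $c$.

Put $P(c)=\int_{\Gamma_c}|w|^{-1}$. By Sard's theorem, almost every $c\in(0,\sup\psi)$ is a regular value. For almost every such $c$, the isoperimetric and Cauchy–Schwarz inequalities give
$$
4\pi\mathcal A(c)\le\operatorname{length}(\Gamma_c)^2\le2\mathcal A(c)P(c). \tag{11}
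$$
Thus $P\ge2\pi$. The coarea formula also gives $\rho(\{0<\psi\le c\})\ge\int_0^cP$. It follows that $\rho(\{\psi>c\})\le(1-2\pi c)_+$ for all $c>0$, and so
$$
\Omega[w]\le4\pi\int_0^\infty(1-2\pi c)_+\,dc=1 .
$$

*Step 3: Equality.* If $\Omega[w]=1$, then $\psi\ge0$ and both inequalities in (11) are equalities for almost every $c\in(0,\sup\psi)$. For these levels, $\Gamma_c$ is a circle on which $|w|$ is constant and equal to the radius. As $\psi$ is larger inside, $w=J(x-x_c)$ on $\Gamma_c$, where $x_c$ is the center. So $u_{\min}$ is constant on each of these circles.

Fix one circle and take difference quotients along its normals toward nearby such circles. This gives $\nabla u_{\min}=V\otimes\nabla\psi$ on the circle, with a single vector $V$. The Jacobian is symmetric and $\nabla\psi$ takes every direction, so $V=0$.

The union of these circles is dense, because $\operatorname{curl}w=2$ prevents $\psi$ from being constant on an open set. Hence $u_{\min}$ is a constant vector $Jx_0$. Then $w=J(x-x_0)$, and $\nabla\cdot(\rho w)=0$ says that $\rho$ is circularly symmetric about $x_0$.

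Conversely, for such a density, $J(x-x_0)$ is orthogonal to all gradients. So $u_{\min}=Jx_0$ and $\Omega[u_{\min}]=0$. ∎

### B.8 Proof of Proposition 2.6

Rotation invariance of $\nu$ gives
$$
\Phi(a,t+\tau,1)=e^{\tau A}\Phi(e^{-\tau A}a,t,1). \tag{12}
$$
Differentiating in $\tau$ yields $u(\Gamma,t)=A\Gamma-\Gamma'$. Let $\bar\Gamma$ be the mean of $\Gamma$. Since $\|A\|=1$,
$$
\oint_\Gamma u\cdot dx=\int_0^{2\pi}\big(A(\Gamma-\bar\Gamma)\cdot\Gamma'-|\Gamma'|^2\big)\,d\vartheta\le\|\Gamma'\|_{L^2}\big(\|\Gamma-\bar\Gamma\|_{L^2}-\|\Gamma'\|_{L^2}\big).
$$
The right side is nonpositive by Wirtinger's inequality. ∎

### B.9 Proof of Proposition 3.1

Repeat the argument of Appendix B.1 for $\Phi(e^{\vartheta(t)J}a,t,s)$. The edge $s=0$ now contributes $\vartheta(T)-\vartheta(0)$. The edges $t=0$ and $t=T$ contribute $-\Theta_0$ and $\Theta_T$, evaluated at rotated pairs of noise samples.

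Each rotated pair has law $\nu\otimes\nu$. Appendices B.2 and B.3 use only the separate laws of the two angles, so their conclusions apply to $W-\vartheta(T)+\vartheta(0)$. The last statement follows from (12). ∎
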